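# Attraction radii in binary Hopfield nets with large weights are PSPACE-hard even to estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that in an $n$-node binary Hopfield network, with integer weights and thresholds written in binary, it is *PSPACE*-complete to decide whether a stable vector has attraction radius $0$ or at least $n-n^{\epsilon}$, for any fixed $\epsilon>0$. This holds under synchronous updating, and under asynchronous updating in arbitrary order. The gap cannot be widened all the way unless $NP=PSPACE$, as telling radius $0$ from radius $n$ is *NP*-complete. With polynomially bounded weights, it is *NP*-hard to tell radius below $n^\epsilon$ from two-step radius $n$ in the synchronous case, and radius $0$ from radius $n$ in the asynchronous case.

&nbsp;

A *Hopfield network* [9] has $n$ nodes, each in state $0$ ("off") or $1$ ("on"). It is specified by integer *weights* $w_{ij}=w_{ji}$, with $w_{ii}=0$, and integer *thresholds* $\theta_i$, all written in binary. Updating node $i$ in the state vector $x$ sets $x_i$ to $1$ if $\sum_j w_{ij}x_j\ge\theta_i$, and to $0$ otherwise. A vector that no update changes is *stable*. (The substitution $x_i\mapsto 2x_i-1$ gives the usual $\pm1$ model, with the same weights and Hamming distances.)

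A *schedule* is a sequence of sets of nodes in which every node occurs infinitely often. In a *run* of the network, the sets are updated one after another, the nodes within a set simultaneously. A *synchronous* network updates all its nodes at every step. Its runs end in a stable vector or in a cycle of length two, and do so in polynomially many steps when the weights are polynomially bounded in $n$ [5]. An *asynchronous* network may follow any schedule of single nodes, and its runs all end in stable vectors [9].

The *attraction radius* $R(u)$ of a stable vector $u$ is the largest $r\le n$ such that every run starting within Hamming distance $r$ of $u$ converges to $u$. It is the number of errors that the memory is certain to correct. The *two-step* radius of a synchronous network is defined likewise, with convergence required within two steps. Floréen and Orponen [2] proved that computing $R(u)$ is *NP*-hard in both update modes, and that it is *NP*-hard to approximate within a factor $n^{1-\epsilon}$. For synchronous networks their results apply already to the two-step radius. To our knowledge, no stronger hardness result for the radius has appeared since.

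We show that the problem is *PSPACE*-complete in both modes, and that the hardness covers almost the whole range of the radius. It is *PSPACE*-hard to distinguish a memory that fails on a single error from one that corrects any $n-n^\epsilon$ errors (Theorems 2 and 4). The term $n^\epsilon$ is essentially optimal (Theorem 1). These constructions use exponentially large weights; with polynomially bounded weights the question whether $R(u)<k$ is in *NP*, as noted in [2] for the synchronous case. We also widen the gap of [2] for such small weights (Theorems 3 and 5). Throughout, weights and thresholds are chosen freely, and nothing is claimed about networks produced by a particular learning rule.

Large weights have long been known to allow exponentially long runs [7, 8]. The closest earlier results are Orponen's simulations of polynomial space by symmetric networks [13, 14], and the *PSPACE*-completeness of following local search from a given initial solution [11, 17]; see also [6] for block-sequential updating. Those results concern computations that start in a prepared state. For the radius, the computation has to be launched by one flipped node of a stable vector, and the network must give no false answer from *any* state in a ball that fills nearly the whole cube. (Other analysis problems for Hopfield nets are treated in [1, 4], and the area is surveyed in [18].)

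We begin with the upper bounds, which show how large a gap one can hope for.

**Theorem 1**

*(a) In both update modes, $R(u)$ can be computed in polynomial space.*

*(b) In both update modes, for any integer $s\ge0$, the inequality $R(u)<n-s$ can be verified nondeterministically in time $n^s$ times a polynomial in the size of the network.*

*(c) For synchronous networks with polynomially bounded weights, whether $R(u)<k$ can be decided in time $n^k$ times a polynomial in the size of the network.*

**Proof** Call a vector *final* if it is stable and different from $u$ or, in the synchronous case, lies on a cycle of length two. This can be tested in polynomial time. For $k\le n$, we have $R(u)<k$ exactly when some sequence of updates leads from a vector within distance $k$ of $u$ to a final vector. Such a sequence can be guessed one step at a time, so (a) follows from Savitch's theorem [16].

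For (b), let $B$ be the set of vectors at distance more than $n-s$ from $u$. Then $|B|\le n^s$ for $n\ge2$. In a shortest sequence leading from outside $B$ to a final vector, all vectors after the first are distinct members of $B$. This sequence is the certificate.

For (c), simulate the run from each vector within distance $k$ of $u$. □

We say that it is hard to *distinguish* one case from another if it is hard to recognize the first case, given that one of the two holds. By (b), distinguishing $R(u)=0$ from $R(u)\ge n-s$ is in *NP* for constant $s$. If it were *PSPACE*-hard for some $s=n^{o(1)}$, then every problem in *PSPACE* could be solved on inputs of length $m$ in nondeterministic time $2^{O(m^\delta)}$, for every $\delta>0$.

For the lower bounds we need a convenient way of writing down symmetric networks. We use the familiar device of rapidly decreasing weights (cf. [15]) in the following form. For a multilinear polynomial $H$, let $\partial_iH$ denote its value at $x_i=1$ minus its value at $x_i=0$.

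**Lemma 1** *Given a list $H_1,\dots,H_q$ of multilinear polynomials of degree at most two with integer coefficients, one can construct in polynomial time a Hopfield network with the following update rule. Node $i$ gets state $1$ if and only if the sequence $\partial_iH_1(x),\dots,\partial_iH_q(x)$ has a nonzero term and the first such term is positive.*

**Proof** Choose an integer $L$ larger than the sum of the absolute values of the coefficients of each $H_h$, and put $H=\sum_hL^{q-h}H_h$. Let $w_{ij}$ be the coefficient of $x_ix_j$ in $H$, and let $\theta_i$ be one minus the coefficient of $x_i$. Then node $i$ gets state $1$ exactly when $\partial_iH\ge1$. Each $\partial_iH_h$ is an integer of absolute value at most $L-1$, so the first nonzero one determines the sign of $\partial_iH$. □

A *threshold function* is a condition $a\cdot x\ge b$ with given integer coefficients. A conjunction of literals and a disjunction of literals, joined by either $\wedge$ or $\vee$, form a threshold function. Indeed, suppose each has at most $K$ literals, let $\nu$ count the false literals of the conjunction, and let $\mu$ count the true literals of the disjunction. The two conditions are then $\mu-K\nu\ge1$ and $K\mu-\nu\ge0$.

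A *latch circuit* is an ordered list of nodes with update rules of two kinds:

- A *gate* is a node $v$ with the rule $v:=\varphi$, where $\varphi$ is a threshold function of the nodes preceding $v$.
- A *latch* consists of a *head* $v$ and, somewhere later in the list, a *sensor* $\hat v$, with the rules
$$v:=G'\wedge\hat v,\qquad \hat v:=G\wedge(v\vee S).$$
Here $G$ and $G'$ are conjunctions, possibly empty, of literals of nodes preceding $v$, and $S$ is a threshold function of nodes preceding $\hat v$.

Latches let a late node influence an early one. The underlying idea, that a balanced node with heavy edges can be tipped by a light edge, also drives the constructions in [11, 17].

**Lemma 2** *For every latch circuit one can construct in polynomial time a list of polynomials for which Lemma 1 gives exactly the prescribed rules. These rules are unaffected if further polynomials, possibly involving new nodes, are appended to the list.*

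**Proof** For a threshold function $\varphi$ given by $a\cdot x\ge b$, put $f_\varphi=2(a\cdot x-b)+1$. This is odd, and positive exactly when $\varphi$ holds. For a conjunction $G$, let $\nu_G$ be the affine function counting its false literals. Go through the nodes in order, and list

- for a gate $v$, the polynomial $vf_\varphi$;
- for a head $v$, first $-\hat v\,\nu_G$ and then $v(2\hat v-1-2\nu_{G'})$;
- for a sensor $\hat v$, the polynomial $\hat vf_S$.

A gate or head $v$ first occurs in $vf_\varphi$ or in $v(2\hat v-1-2\nu_{G'})$, respectively. The value of $\partial_v$ there is odd and has the required sign. A sensor first occurs in the three polynomials of its own latch, where $\partial_{\hat v}$ takes the values $-\nu_G$, $2v$ and $f_S$, in this order. The last of these is odd, and the first nonzero one is positive exactly when $G\wedge(v\vee S)$ holds. Thus the rule of every node is decided within the list. □

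We reduce from the *PSPACE*-complete problem of evaluating a quantified formula $\Phi=Q_1y_1\cdots Q_my_m\,\psi$, where $\psi$ is in conjunctive normal form [19]. The next lemma provides an evaluator that works under every schedule. It uses handshaking in the manner of self-timed circuits [12].

**Lemma 3** *Given $\Phi$, one can construct in polynomial time a latch circuit $C$ with $O(|\Phi|)$ nodes, which reads one preceding outside node $e$ and has two output nodes $T$ and $F$, such that the following hold.*

*(a) When $e=0$, the rule of every node of $C$ gives $0$.*

*(b) Suppose $C$ starts with all nodes off and $e$ is kept on. Under any schedule, the output naming the truth value of $\Phi$ eventually turns on and stays on, and the other output never turns on.*

*(c) Suppose all quantifiers are existential and $\Phi$ is false. In any periodic synchronous run with $e$ kept on, $F$ is always on.*

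**Proof** We define nested circuits $C_{m+1},C_m,\dots,C_1=C$. The circuit $C_j$ is enabled by a node $e_j$, where $e_1=e$, and has outputs $o_j^0$ and $o_j^1$. We put $F=o_1^0$ and $T=o_1^1$. Write $E_j=e_1\wedge\dots\wedge e_j$.

The circuit $C_{m+1}$ has gates $s_\gamma:=E_{m+1}\wedge\gamma$ and $f_\gamma:=E_{m+1}\wedge\neg\gamma$ for each clause $\gamma$ of $\psi$, followed by
$$o_{m+1}^1:=E_{m+1}\wedge\bigwedge_\gamma s_\gamma,\qquad o_{m+1}^0:=E_{m+1}\wedge\bigvee_\gamma f_\gamma .$$

For $j\le m$, let $c=1$ if $Q_j$ is universal and $c=0$ if it is existential. Thus $y_j=1$ has to be tried exactly when $y_j=0$ gives the value $c$. The circuit $C_j$ is the list
$$d_j,\ y_j,\ d_j',\ y_j',\ e_{j+1},\ C_{j+1},\ \hat d_j,\ \hat y_j,\ o_j^0,\ o_j^1$$
with the rules
$$
\begin{aligned}
d_j&:=E_j\wedge\hat d_j, & y_j&:=E_j\wedge\hat y_j,\\
d_j'&:=E_j\wedge d_j, & y_j'&:=E_j\wedge y_j,\\
\hat d_j&:=E_j\wedge(d_j\vee d_j'\vee o_{j+1}^c), & \hat y_j&:=E_j\wedge(y_j\vee y_j'\vee Z_j),\\
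o_j^{1-c}&:=E_j\wedge o_{j+1}^{1-c}, & o_j^c&:=E_j\wedge y_j\wedge o_{j+1}^c,\\
e_{j+1}&:=E_j\wedge(\neg d_j\vee y_j).
\end{aligned}
$$
Here $Z_j$ is the conjunction stating that $d_j$ is on, and that $e_{j+1}$ and all nodes of $C_{j+1}$ are off. We call $o_{j+1}^c$ the *signal* of the latch $d_j$, and $Z_j$ the signal of the latch $y_j$. The primed nodes are needed only for (c).

This is a latch circuit. Every rule in $C_j$ has $e_j$ as a conjunct, which gives (a) at every level.

We prove (b) for $C_j$ by downward induction on $j$. The assumption is that $C_j$ starts with all nodes off, $e_1,\dots,e_j$ are kept on, and $y_1,\dots,y_{j-1}$ are kept fixed. The value to be computed is that of $Q_jy_j\cdots Q_my_m\,\psi$. Since every finite schedule can be continued, the assertions "stays on" and "never turns on" will also hold for any finite period during which these inputs are maintained.

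The case $j=m+1$ is immediate. Let $j\le m$, and let $\beta_0$ and $\beta_1$ be the values of the remaining formula for $y_j=0$ and $y_j=1$. Each of the two latches stays off, with its primed node, until its signal appears. If the signal then persists until the head turns on, the sensor turns on, then the head, and from then on they keep each other on. The run therefore proceeds as follows.

1. While $d_j=0$, also $y_j=0$. The node $e_{j+1}$ turns on, and until then $C_{j+1}$ is held at zero. So $C_{j+1}$ computes $\beta_0$. If $\beta_0=1-c$, the signal of $d_j$ never appears. Then $o_j^{1-c}$ turns on for good and $o_j^c$ stays off, which is the correct answer. If $\beta_0=c$, the signal appears and persists while $d_j=0$, so $d_j$ turns on for good.

2. Now $e_{j+1}$ turns off. Up to and including that step the first computation is undisturbed, and after it the nodes of $C_{j+1}$ can only turn off. Hence $o_{j+1}^{1-c}$ stays off, and $Z_j$ eventually becomes true. It remains true while $y_j=0$, so $y_j$ turns on for good. Neither output of $C_j$ has turned on so far.

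3. Finally $e_{j+1}$ turns on for good, with all nodes of $C_{j+1}$ off. So $C_{j+1}$ computes $\beta_1$, and the outputs of $C_j$ copy its outputs. Since $\beta_0=c$, the value $\beta_1$ is the correct answer.

For (c), we have $c=0$ at every level. Consider a periodic synchronous run in which $e_1,\dots,e_j$ are always on and $y_1,\dots,y_{j-1}$ are constant. We show by downward induction that $o_j^0$ is always on. For $j=m+1$ this holds because some clause is false.

Let $j\le m$, and let $v$ be $d_j$ or $y_j$. If $v$ is on at time $t$, then $\hat v$ and $v'$ are on at time $t+1$, so $v$ and $\hat v$ are both on from time $t+2$ onwards. By periodicity $v$ is constant, and it is on if its signal ever appears. Consequently $e_{j+1}$ is constant.

If $e_{j+1}$ were off, we would have $d_j=1$, $y_j=0$ and all of $C_{j+1}$ off. Then $Z_j$ would force $y_j=1$, a contradiction. So $e_{j+1}$ is on, and by induction $o_{j+1}^0$ is on. This gives $d_j=1$, hence $y_j=1$ because $e_{j+1}$ is on, and hence $o_j^0=1$. □

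We can now treat the synchronous network.

**Theorem 2** *For every fixed $\epsilon>0$, the problem "Given a synchronous Hopfield network with $n$ nodes and a stable vector $u$, distinguish $R(u)=0$ from $R(u)\ge n-n^\epsilon$" is PSPACE-complete.*

**Proof** Membership follows from Theorem 1. For hardness, take the circuit $C$ of Lemma 3 and positive integers $M$ and $N$. Form the latch circuit
$$\tau_1,\dots,\tau_M,\ r,\ p_1,\dots,p_N,\ e,\ C,\ \hat r .$$
Writing $\sigma=\tau_1\vee\dots\vee\tau_M$, the new rules are
$$
\begin{aligned}
\tau_i&:=0,\\
r&:=\neg\sigma\wedge\hat r,\\
p_i&:=\sigma\vee\neg r,\\
e&:=\neg\sigma\wedge p_1\wedge\dots\wedge p_N,\\
\hat r&:=\neg\sigma\wedge\bigl(r\vee\neg p_1\vee(e\wedge F)\bigr).
\end{aligned}
$$
Lemma 2 turns this into a Hopfield network. Let $u$ have $r=\hat r=1$ and all other nodes off. This vector is stable. Intuitively, the latch $r$ keeps the network at rest, a trigger $\tau_i$ releases it, and only the answer "false" brings it back.

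In every run, $\sigma=0$ from time $1$ on. Suppose $r=1$ at some time $t\ge1$. Then $\hat r=1$ and $p_1=0$ at time $t+1$, so $r=\hat r=1$ from time $t+2$ on. The $p_i$, then $e$, and then $C$ turn off, and the run converges to $u$.

A run that does not converge to $u$ therefore has $r=0$ from time $1$ on, all $p_i=1$ from time $2$ on, and $e=1$ from time $3$ on. Also, $e=F=1$ at a time $t\ge1$ would give $r=1$ at time $t+2$. Hence:

($*$) In a run that does not converge to $u$, we have $e=1$ and $F=0$ at all times $t\ge3$.

We consider the two cases.

1. *If $\Phi$ is false, every vector with $\sigma=1$ or with some $p_i=0$ converges to $u$.* From such a vector we get $e=0$ at time $1$. Suppose the run does not converge to $u$. By ($*$) there is a last time $t$ at which $e=0$. At time $t+1$ all of $C$ is off, and $e$ is on from then on. By Lemma 3(b), $F$ eventually stays on, contradicting ($*$).

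2. *If $\Phi$ is true, no vector with $\sigma=1$ converges to $u$.* At time $1$ we have $r=\hat r=e=0$ and all $p_i=1$. At time $2$ we still have $r=\hat r=0$ and all $p_i=1$, and now $e=1$ and all of $C$ is off. These values of $r$, $\hat r$, $p_i$ and $e$ persist as long as $F=0$. By Lemma 3(b), $F$ stays off as long as $e=1$. So they persist forever.

Take $M=1$. If $\Phi$ is true, flipping $\tau_1$ shows that $R(u)=0$. If $\Phi$ is false, every vector within distance $N-1$ of $u$ has some $p_i=0$, so $R(u)\ge N-1$. The number $q=n-N+1$ is $O(|\Phi|)$ and does not depend on $N$. Choosing $N=q^{\lceil1/\epsilon\rceil}$ gives $N-1\ge n-n^\epsilon$, and the reduction takes polynomial time. □

In particular, it is *PSPACE*-hard to approximate $R(u)+1$ within a factor $n-n^\epsilon$, although the factor $n+1$ is trivial to achieve.

The same network gives two further results. The *attraction domain* of $u$ is the set of all vectors that converge to $u$. Computing its size was shown to be *NP*-hard in [1].

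**Corollary 1** *For every fixed $\epsilon>0$, it is PSPACE-hard to distinguish, in a synchronous network, an attraction domain of size at most $2^{n^\epsilon}$ from one of size at least $2^n-2^{n^\epsilon}$.*

**Proof** Take $N=1$, and take $M$ polynomially large so that $n-M\le n^\epsilon$. All but $2^{n-M}$ vectors have $\sigma=1$. None of the vectors with $\sigma=1$ converges to $u$ if $\Phi$ is true, and all of them do if $\Phi$ is false. □

**Corollary 2** *It is NP-complete to distinguish $R(u)=0$ from $R(u)=n$ in a synchronous network.*

**Proof** Membership is Theorem 1(b) with $s=0$. For hardness, take $M=N=1$ and let all quantifiers be existential, so that $\Phi$ asserts the satisfiability of $\psi$. If $\Phi$ is true, then $R(u)=0$. Suppose $\Phi$ is false. Every run becomes periodic, so ($*$) and Lemma 3(c) show that every run converges to $u$. □

By Theorem 1(c), synchronous networks with small weights cannot have a hard gap that starts at $0$, unless $P=NP$. Nor can the gap start at $n^{o(1)}$, unless *NP* has subexponential algorithms. The next theorem gives the gap from $n^\epsilon$ to $n$. Its encoding is a bipartite version of the standard representation of cliques by stable vectors (see, e.g., [10]).

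**Theorem 3** *For every fixed $\epsilon>0$, it is NP-hard to distinguish $R(u)<n^\epsilon$ from the case that the two-step radius of $u$ is $n$, in synchronous networks with polynomially bounded weights and thresholds.*

**Proof** It is *NP*-complete to decide whether a bipartite graph with $m$ vertices contains a complete bipartite subgraph $K_{k,k}$, where $1\le k\le m$ is part of the input [3, problem GT24]. Make each vertex a node with threshold $k$. Two vertices on opposite sides are joined with weight $1$ if they are adjacent, and with weight $-m$ if they are not. All other weights are $0$. A vertex then gets state $1$ exactly when at least $k$ vertices on the opposite side are on and it is adjacent to all of those that are on.

Add isolated nodes with threshold $1$ until $n=m^{\lceil1/\epsilon\rceil}$, and let $u$ be the zero vector.

If the graph contains $K_{k,k}$, extend it to a maximal complete bipartite subgraph. Turning on exactly its vertices gives a stable vector within distance $m$ of $u$. Thus $R(u)<m\le n^\epsilon$.

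Suppose the graph contains no $K_{k,k}$, and start from any vector. The vertices on one side that are on after the first step, if there are any, have at least $k$ common neighbors. So there are fewer than $k$ of them on each side, and after the second step all nodes are off. □

We turn to asynchronous networks. The proof of Theorem 2 fails here, because a schedule can turn on all the $p_i$, and then $e$, without ever resetting $C$. We therefore allow the evaluator to give one wrong answer, and arrange that one wrong answer does little harm. The large block of nodes will have to be filled gradually, with a fresh evaluation of $\Phi$ for each small gain.

**Theorem 4** *For every fixed $\epsilon>0$, the problem "Given an asynchronous Hopfield network with $n$ nodes and a stable vector $u$, distinguish $R(u)=0$ from $R(u)\ge n-n^\epsilon$" is PSPACE-complete.*

**Proof** Membership again follows from Theorem 1. For hardness, let $N\ge10$ and $\ell=\lceil\log_3 2N\rceil$. The network has two parts.

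The *controller* is the latch circuit
$$g_0,\ a_1,b_1,g_1,\ \dots,\ a_\ell,b_\ell,g_\ell,\ e,\ C,\ z,\ \hat z,\ \hat e,$$
where $C$ is the circuit of Lemma 3. Let $D$ consist of $z$, $\hat z$ and the nodes of $C$. The new rules are
$$
\begin{aligned}
&g_0:=0,\qquad a_i:=g_{i-1},\qquad b_i:=a_i,\qquad g_i:=[\,g_{i-1}-a_i+b_i\ge1\,],\\
&e:=\hat e,\qquad \hat e:=g_\ell\wedge\bigl(e\vee[\text{all nodes of }D\text{ are off}]\bigr),\\
&z:=e\wedge\hat z,\qquad \hat z:=e\wedge(z\vee T).
\end{aligned}
$$
Note that when $e=0$, the rule of every node of $D$ gives $0$.

The *store* consists of nodes $p_1,\dots,p_N$. Call an index $i\in\{1,\dots,N\}$ a *hole* if $p_i=0$. Put $h_i=1-p_i$ and $h_0=z$. To the list that Lemma 2 gives for the controller, append for $i=1,\dots,N$ in turn the two polynomials
$$-h_{i-1}h_i\qquad\text{and}\qquad h_i(h_{i+2}+\dots+h_N),$$
where an empty sum is $0$. Last, append $p_1+\dots+p_N$.

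The rules of the controller are unchanged. For the polynomials containing $p_i$, the values of $\partial_{p_i}$ are, in order,
$$-h_1,\ \dots,\ -h_{i-2},\quad h_{i-1},\quad -(h_{i+2}+\dots+h_N),\quad h_{i+1},\quad 1,$$
with $h_{i+1}$ omitted for $i=N$. So $p_i$ follows the first of these rules that applies:

- (i) If there is a hole at some index $\le i-2$, then $p_i:=0$.
- (ii) If $i-1$ is a hole, or if $i=1$ and $z=1$, then $p_i:=1$.
- (iii) If there is a hole at some index $\ge i+2$, then $p_i:=0$.
- (iv) Otherwise $p_i:=1$.

We first find the stable vectors. In any of them $g_0=0$, and so all $a_i$, $b_i$, $g_i$ are off, then $\hat e$ and $e$, and then all of $D$. One stable vector, $u^*$, has no holes. In any other, let $j$ be the first hole. Since (iv) must not apply to $p_j$, there is a hole at some index $\ge j+2$. If $j\ge2$, rule (iii) would turn off $p_{j-1}$, so $j=1$. Rules (ii) and (i) then force the holes to be $1,3,4,\dots,N$. This vector is indeed stable, and we take it as $u$. Every run thus converges to $u$ or to $u^*$.

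1. *Assume that $\Phi$ is true.* Start from $u$ with $g_0$ flipped to $1$, and postpone updating $g_0$. We describe a sequence of updates that removes all holes.

   Suppose that $a_i=b_i=g_i$ and that $g_{i-1}$ has just changed to the opposite value. Updating $g_i,a_i,g_i,b_i,g_i$ in this order changes $g_i$ three times and leaves all four nodes equal. Applying this recursively, we can make $g_\ell$ change $3^\ell\ge2N$ times. After each change we are free to pause and update $e$, $\hat e$, $D$ and the store.

   Each time $g_\ell$ has turned on, update $\hat e$ and $e$, which turn on. Then update the nodes of $C$ cyclically until $T=1$, which happens by Lemma 3(b). Then update $\hat z$ and $z$, which turn on. Each time $g_\ell$ has turned off, update $\hat e$, $e$ and all of $D$, which turn off. In this way $z$ can be raised and lowered $N$ times.

   Now suppose the holes are $1,j,j+1,\dots,N$, as they are initially with $j=3$. Raise $z$, fill hole $1$ by (ii), and lower $z$. If $j=N$, fill the last hole by (iv). Otherwise, for $i=j,j-1,\dots,2$, update $p_{i-1}$ and then $p_i$. The first of these updates creates a hole at $i-1$ by (iii), since $N$ is a hole and $N\ge i+1$. The second fills hole $i$ by (ii). Afterwards the holes are $1,j+1,\dots,N$.

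   After $N-2$ such rounds there are no holes, and the rules never create one again. Any continuation of the schedule converges to $u^*$. Hence $R(u)=0$.

2. *Assume that $\Phi$ is false.* We first show that, from any initial vector and under any asynchronous schedule, $z$ turns on at most once.

   Let $t_0$ be the first time at which $e=\hat e=0$. Any step that turns $e$ off produces this situation, so before $t_0$ the node $e$ does not turn off. A step that turns $z$ on leaves $e=z=\hat z=1$, and $z$ and $\hat z$ keep each other on while $e=1$. So $z$ turns on at most once up to time $t_0$.

   Now let $t>t_0$ be a time at which $e=1$, and consider the last earlier time at which $e=\hat e=0$. The next step turned on $\hat e$, so all of $D$ was off. It remained off until $e$ turned on, and $e$ then stayed on up to time $t$. By Lemma 3(b), $T$ was off throughout, and hence $\hat z=z=0$ at time $t$. Thus $z$ never turns on after $t_0$.

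   Call a step *special* if it fills hole $1$ while $z=1$. Between two special steps $p_1$ must turn off, which requires $z=0$. Since $z$ is on during at most two intervals of time, there are at most two special steps.

   We claim that a run starting with at least nine holes always has at least three. Suppose not, and stop the run when it first has only two holes. Rule (iv) can fill hole $i$ only if all holes lie in $\{i,i+1\}$, so it fills no hole in this part of the run. Therefore every step that fills a hole $i$ either is special or occurs when $i-1$ is the first hole.

   Cut this part of the run after each special step, obtaining at most three periods. Consider one period, and let $j$ be the first hole at its start. The first hole is never filled during the period, except possibly in its last step, so until then its position does not increase. Hence only holes at indices $\le j+1$ are filled during the period. The initial holes that have not been filled before the period all have indices $\ge j$. So each period fills at most two initial holes for the first time. At least $9-6=3$ initial holes are then never filled, which is a contradiction.

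   A vector with at least nine holes thus never reaches $u^*$, and must converge to $u$. As $u$ has $N-1$ holes, $R(u)\ge N-10$.

The network has $n=N+O(|\Phi|+\log N)$ nodes. Taking $N$ to be a sufficiently large polynomial in $|\Phi|$ gives $N-10\ge n-n^\epsilon$. □

Theorem 4 also applies when the nodes are updated in uniformly random order and convergence to $u$ is required with probability one. Such an order is a schedule almost surely, and each finite sequence of updates has positive probability, so the radius is the same.

Finally, in the asynchronous case the full gap from $0$ to $n$ needs only small weights. Radius $n$ means here that $u$ is the only stable vector, so the result is related to the hardness results on stable vectors in [4].

**Theorem 5** *It is NP-complete to distinguish $R(u)=0$ from $R(u)=n$ in an asynchronous network, even when the weights and thresholds are polynomially bounded.*

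**Proof** Membership is Theorem 1(b) with $s=0$. For hardness, add to the network of Theorem 3 a node $\tau$ with threshold $km+1$, joined to each of the $m$ vertices with weight $k$. Every update of $\tau$ turns it off. Let $u$ be the zero vector.

If the graph contains no $K_{k,k}$, the proof of Theorem 3 shows that $u$ is the only stable vector, so $R(u)=n$.

Otherwise, start from $u$ with $\tau$ flipped, and take a maximal complete bipartite subgraph containing a $K_{k,k}$. Update its vertices one at a time. Each receives input at least $k$ and turns on. Updating $\tau$ now leaves a stable vector different from $u$, so $R(u)=0$. □
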